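# When a weakly coloured noise may be treated as white in the long-run filtering of scalar dissipative systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A system driven by a noise with a short correlation time is usually filtered as though the noise were white. This paper determines when that practice is asymptotically optimal. The model is

$$\dot x_t=f(x_t)+g(x_t)\,\tau^{-1/2}\xi_{t/\tau},\qquad dz_t=h(x_t)\,dt+\sqrt r\,d\eta_t .$$

The system is scalar and dissipative, $\eta$ is an independent Brownian motion, and $\xi$ is a stationary process with integrable cumulants, not necessarily Gaussian or Markov. The white-noise Kushner filter is compared with all causal estimators in time-averaged mean square error. The horizon tends to infinity first, and then $\tau\to0$.

We prove that the filter is asymptotically optimal for all such systems if and only if the normalized block integrals of $\xi$ approach an independent Gaussian sequence in the quadratic Ornstein distance. Optimality for one system with an injective sensor, at arbitrarily small $r$, already implies optimality for all of them. The criterion holds if $\xi$ is strongly mixing, or if its $n$-th cumulant integral is at most $n!A^n$. The constant $A$ cannot be replaced by any sequence tending to infinity. For each such sequence we construct a noise with the Ornstein–Uhlenbeck covariance for which the optimal error in $h(x_t)$ tends to zero. For every bounded non-constant $h$, the error of the Kushner filter does not.

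**Key words**: weakly coloured noise, non-Markovian stochastic system, Kushner equation, kinetic equation, cumulants, Ornstein distance, asymptotic optimality.

## 1. Introduction

Stratonovich (1963) observed that the density of a system driven by a rapidly decorrelating noise obeys a kinetic equation whose terms beyond the second order are small. Dropping them replaces the system by a diffusion. Nagarsheth, Bhatt and Sharma (2019) base a filtering theory on this replacement. They allow any zero mean stationary noise with a small correlation time, and apply the Kushner equation of the diffusion to the actual observations. This leaves open whether a filter that knew the true law of the noise could do appreciably better.

On a fixed time interval the question is well understood. Kushner and Runggaldier (1987) proved near optimality of the limit filter within a restricted class of estimators. Convergence of the optimal filters themselves was studied by Goggin (1994), Kleptsina *et al.* (1997) and Bhatt *et al.* (1999). For multiscale diffusions, Imkeller *et al.* (2013) obtained a rate whose constant depends on the horizon, and Beeson *et al.* (2022) included the scaling used here. On the infinite interval the closest work is that of Budhiraja and Kushner (1998), who give sufficient conditions for convergence of the long-run error of the limit filter. Berry and Harlim (2014) compare reduced and optimal steady-state filters for linear Gaussian systems.

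The infinite interval is different because the optimal filter has an unlimited record, from which it may decode structure that no central limit theorem detects. Signals of zero entropy can be filtered without error (Furstenberg 1967; Pinsker and Prelov 1997). Yet a process of zero entropy may satisfy the central limit theorem (Burton and Denker 1987) or be $k$-wise independent (Flaminio 1993). Some further condition on the noise is therefore needed. To our knowledge, no necessary and sufficient one has been given.

This paper gives such a condition for scalar dissipative systems (Theorem 1). It concerns the noise alone and is expressed in the distance of Ornstein (1974), as extended by Gray *et al.* (1975). We then relate it to Stratonovich's argument. The condition holds when the series of cumulant integrals behind the kinetic equation has a positive radius of convergence (Theorem 2). It can fail under arbitrarily mild divergence of that series (Theorem 3).

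Several tools are borrowed. The identities between filtering errors and information are due to Duncan (1970) and Weissman (2010), and the stability of the white-noise filter to van Handel (2009). The passage between transport cost and entropy follows Talagrand (1996) and Polyanskiy and Wu (2016). Adding a weak auxiliary observation is a familiar device in high-dimensional inference (Deshpande *et al.* 2017).

Section 2 states the results and proves the criterion. Section 3 verifies it for two classes of noise, and Section 4 constructs a noise that violates it. Section 5 treats a Duffing system and Section 6 concludes. Appendix A supplies a sequence of signs used in Section 4.

## 2. Optimality of the Kushner filter for non-Markovian systems

A *weakly coloured noise* is a measurable, strictly stationary, zero mean process $(\xi_t)_{t\in\mathbb R}$ with all moments finite, whose joint cumulants satisfy

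$$c_n=\int_{\mathbb R^{n-1}}|\kappa(\xi_0,\xi_{t_2},\dots,\xi_{t_n})|\,dt_2\cdots dt_n<\infty,\qquad n\ge2 .$$

Its covariance $R$ is normalized by $\int R=1$. The inequality between arithmetic and geometric means gives, for step functions $u$,

$$\Big|\kappa_n\Big(\int u_t\xi_t\,dt\Big)\Big|\le c_n\int|u_t|^n\,dt. \tag{1}$$

For $0<\tau\le1$ put $W^\tau_t=\int_0^t\tau^{-1/2}\xi_{s/\tau}\,ds$, and let $W^0=B$ be a Brownian motion. By (1), the cumulants of $W^\tau$ of order $n\ge3$ are $O(\tau^{n/2-1})$. This is the smallness of the higher kinetic terms. Also $E(\int_0^t\xi)^4\le Ct^2$, by (1) for $t\ge1$ and by Jensen's inequality for $t\le1$. Kolmogorov's criterion then gives

$$E\sup_{s\le t}|W^\tau_s|^4\le Ct^2,\qquad W^\tau\Rightarrow B\ \text{ in } C[0,\infty)\text{ as }\tau\to0. \tag{2}$$

The filtering model is

$$\dot x_t=f(x_t)+g(x_t)\,\tau^{-1/2}\xi_{t/\tau},\qquad z_t=\int_0^th(x_s)\,ds+\sqrt r\,\eta_t. \tag{3}$$

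Here $x_0$ is a fixed point of an open interval $I$, $f,g\in C^1(I)$, $g>0$, $r>0$, and $\eta$ is a Brownian motion independent of $\xi$. In the variable $y=\int_{x_0}^xdu/g(u)$ the state equation reads

$$y^\tau_t=\int_0^tF(y^\tau_s)\,ds+W^\tau_t,\qquad F(y)=f(x)/g(x). \tag{4}$$

Taking $\tau=0$ in (4) defines the *white model* $dx=f\,dt+g\circ dB$. We identify functions of $x$ with functions of $y$. The system is *admissible* if the following hold.

- **(A1)** The map $x\mapsto y$ takes $I$ onto $\mathbb R$, and $\limsup_{|y|\to\infty}F(y)\operatorname{sgn}y<0$.
- **(A2)** The sensor $h$ is continuous, and the variables $|h(y^\tau_t)|^2$, $t\ge0$, $0\le\tau\le1$, are uniformly integrable.

Any number of potential wells is allowed, and every bounded continuous sensor satisfies (A2).

Let $\mathcal Z_t=\sigma(z_s:s\le t)$. The *Kushner filter* $\pi_t$ is the conditional law of the state given $\mathcal Z_t$ in the white model, regarded as a functional of the observation path. It is the filter described by

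$$dp=\Big(-\partial_x\big((f+\tfrac12gg')p\big)+\tfrac12\partial_x^2(g^2p)\Big)dt+r^{-1}\big(h-\pi_t(h)\big)p\,\big(dz_t-\pi_t(h)\,dt\big).$$

On finite intervals all the observation laws are equivalent to that of $\sqrt r\eta$, so $\pi_t$ can be evaluated on the data (3). The optimal estimate is $\hat\phi_t=E[\phi(x_t)\mid\mathcal Z_t]$, computed in (3). Define

$$\mathcal M_\tau(\phi)=\limsup_{T\to\infty}\frac1T\int_0^TE\big(\phi(x_t)-\hat\phi_t\big)^2dt,\qquad \mathcal E_\tau(\phi)=\limsup_{T\to\infty}\frac1T\int_0^TE\big(\hat\phi_t-\pi_t(\phi)\big)^2dt .$$

By orthogonality, $\mathcal E_\tau(\phi)$ is the long-run excess error of the Kushner filter over the best causal estimator.

Finally, let $\mathsf W_2$ be the Euclidean Wasserstein distance and $\gamma_N$ the standard Gaussian law on $\mathbb R^N$. Put

$$Y_k=\frac1{\sqrt L}\int_{(k-1)L}^{kL}\xi_t\,dt,\qquad w(L)=\limsup_{N\to\infty}\frac1N\,\mathsf W_2^2\big(\mathrm{Law}(Y_1,\dots,Y_N),\gamma_N\big). \tag{5}$$

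The central limit theorem concerns $L\to\infty$ with $N$ fixed. In (5), $N$ tends to infinity first.

**Theorem 1.** *For a weakly coloured noise the following are equivalent.*

*(a) $w(L)\to0$ as $L\to\infty$.*

*(b) For every admissible system and every $r>0$, $\mathcal E_\tau(\phi)\to0$ as $\tau\to0$, both for $\phi=h$ and for every bounded continuous $\phi$.*

*(c) There are an admissible system with injective $h$ and a sequence $r_j\to0$ such that, for each fixed $r=r_j$, $\mathcal E_\tau(h)\to0$ as $\tau\to0$.*

**Theorem 2.** *A weakly coloured noise satisfies (a), and hence (b), in each of the following cases.*

*(i) It is strongly mixing in the sense of Rosenblatt, at any rate.*

*(ii) There is a constant $A$ with $c_n\le n!A^n$ for all $n\ge3$. In this case, for large $L$,*

$$w(L)\le C\big(L^{-1/4}+\theta(L)\big),\qquad \theta(L)=\int|R(s)|\min(1,|s|/L)\,ds .$$

**Theorem 3.** *Let $\omega_n\to\infty$ and $n_0\ge2$. There is a weakly coloured noise with the following properties.*

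*(i) Its covariance is $\frac12e^{-|t|}$. Its joint moments of order at most $n_0$ equal those of a Markov noise covered by Theorem 2(ii).*

*(ii) $c_n\le n!\,\omega_n^n$ for all large $n$.*

*(iii) For every admissible system and every $r>0$, $\mathcal M_\tau(h)\to0$ as $\tau\to0$. If $h$ is bounded and non-constant, then $\liminf_{\tau\to0}\mathcal E_\tau(h)>0$.*

### 2.1 The state as a function of the recent noise

Choose $c,a_0>0$ with $F(y)\operatorname{sgn}y\le-c$ for $|y|\ge a_0$. For a continuous path $v$ with $v_0=0$, let $\Phi_t(y,v)$ solve $y_t=y+\int_0^tF(y_s)\,ds+v_t$. If a solution stays above $a_0$ on $[s,t]$ and rises by more than $a$, then $v_t-v_s>a+c(t-s)$. The same holds, with signs reversed, below $-a_0$.

This excludes explosion. Thus $\Phi$ is jointly continuous, and by uniqueness it is increasing in $y$. Splitting $t-s$ into dyadic ranges and using (2), we also obtain

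$$P(|y^\tau_t|>a_0+a)\le C\sum_{k\ge0}\frac{(2^ka)^2}{(2^ka)^4}\le \frac{C'}{a^2} \tag{6}$$

uniformly in $t$ and $\tau$.

Let $P_t$ be the semigroup of the white model, and let $U(y)=\cosh(cy)$. Then $\frac12U''+FU'\le-\frac{c^2}4U+C$. The diffusion is elliptic, so Harris' theorem (Meyn and Tweedie 1993) gives an invariant law $\nu$ and a number $\lambda<1$ such that

$$P_1U\le\lambda U+C,\qquad |P_le-\nu(e)|\le C\lambda^lU\quad\text{for all Borel } e:\mathbb R\to[0,1]. \tag{7}$$

We write $E_y$ and $E_\nu$ for the white model started from $y$ and from $\nu$. We write $P^0$ and $E^0$ for the white model started from $0$.

**Lemma 1.** *(i) If $\tau_j\to0$ and $t_j\to\infty$, then $(y^{\tau_j}_{t_j+\cdot},\,W^{\tau_j}_{t_j+\cdot}-W^{\tau_j}_{t_j})$ converges in law to the pair $(y,B)$ of the white model started from $\nu$.*

*(ii) Let $H$ be a vector-valued function satisfying (A2), and let $\varepsilon>0$. There are integers $m,n$, a number $\tau_0>0$ and a bounded Lipschitz function $\Theta$ on $\mathbb R^{mn}$ such that*

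$$E|H(y^\tau_t)-\Theta(\Delta^\tau_t)|^2\le\varepsilon\qquad(t\ge m,\ 0\le\tau\le\tau_0).$$

*Here $\Delta_t^\tau$ lists the increments of $W^\tau$ over the last $mn$ cells $[j/n,(j+1)/n]$ completed by time $t$.*

*Proof.* We use the standard synchronization argument for monotone systems (Chueshov and Scheutzow 2004). The variables $\Phi_m(-a,B)\le\Phi_m(a,B)$ both converge in law to $\nu$ as $m\to\infty$. The expected difference of their arctangents therefore tends to zero. By tightness, their difference tends to zero in probability.

Let $v$ be the increment path of $W^\tau$ from time $t-m$. Its law does not depend on $t$ and tends to Wiener measure. When $|y^\tau_{t-m}|\le a$, both $y^\tau_t$ and $\Phi_m(0,v)$ lie between $\Phi_m(\pm a,v)$. By (6), the quantity

$$\limsup_{\tau\to0}\ \sup_{t\ge m}E\big[|y^\tau_t-\Phi_m(0,v)|\wedge1\big]$$

therefore tends to zero as $m\to\infty$. For fixed $m$, the variable $\Phi_m(0,v)$ and the increments after time $t$ converge jointly to $\Phi_m(0,B)$ and an independent Brownian motion. Letting $m\to\infty$ and applying $\Phi$ proves (i).

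For (ii), start $v$ at time $\lfloor nt\rfloor/n-m$, and let $v^n$ be its piecewise linear interpolation on the grid. Then $\Phi_m(0,v^n)=\Theta_0(\Delta^\tau_t)$ with $\Theta_0$ continuous. If $|y^\tau|\le a$ at the starting time, then $|y^\tau_t-\Theta_0(\Delta^\tau_t)|\wedge1$ is at most

$$1\wedge\max_\pm\ \sup_{m\le s\le m+1/n}|\Phi_s(\pm a,v)-\Phi_m(0,v^n)| .$$

This is a bounded continuous functional of $v$. Choosing $a$, $m$, $n$ and $\tau_0$ in that order makes $E[|y^\tau_t-\Theta_0(\Delta^\tau_t)|\wedge1]$ as small as we wish, uniformly in $t\ge m$ and $\tau\le\tau_0$.

By (A2) and (6), $H$ may be replaced at the outset by a compactly supported Lipschitz function, with uniformly small mean square error. Finally, the vectors $\Delta^\tau_t$ are tight, so the bounded continuous function $H\circ\Theta_0$ may be replaced by a bounded Lipschitz one. ∎

Given the signal, the law of the observation increments on a bounded interval is a Cameron–Martin shift of the law of $\sqrt r\eta$. It depends continuously, in total variation, on the signal path. Hence Lemma 1(i) also gives convergence of the expectations of bounded functionals that are continuous in $(y,W)$ and merely Borel in those increments. We use it in this form.

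### 2.2 Relative entropy of the observations

In this subsection the sensor is a vector function $H$ satisfying (A2), with independent noises of intensity $r$ in its components. Let $D_T$ be the relative entropy of the actual law of $z$ on $[0,T]$ with respect to its law in the white model. Put $d_\tau(H)=\limsup_TD_T/T$. For any coupling of $y^\tau$ and $y^0$,

$$2rD_T=\int_0^TE|\hat H_t-\pi_t(H)|^2dt\le\int_0^TE|H(y^\tau_t)-H(y^0_t)|^2dt. \tag{8}$$

The equality is the identity of Weissman (2010). It is Girsanov's formula applied to the two innovation representations of $z$, whose drifts are $\hat H_t$ and $\pi_t(H)$. The inequality follows from the Cameron–Martin formula and the joint convexity of relative entropy. In particular,

$$\mathcal E_\tau(h)=2r\,d_\tau(h). \tag{9}$$

The next lemma transfers time averages from the white model to any law of small entropy rate. Let $\mathcal F_t$ be the filtration of $(B,\eta)$.

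**Lemma 2.** *In the white model, let $(\mathcal G_k)$ be either $(\mathcal Z_k)$ or $(\mathcal F_k)$. Let $m\ge1$, let $e:\mathbb R\to[0,1]$ be Borel, and let $A_k\in[0,1]$, $k\ge m$, be $\mathcal G_k$-measurable, with*

$$E^0[A_k\mid\mathcal G_{k-m}]\le E^0[e(y_{k-m})\mid\mathcal G_{k-m}].$$

*For each $\varepsilon>0$ there is $\delta>0$ with the following property. For all large $N$, every probability $Q$ on $\mathcal G_N$ with relative entropy $D=D(Q\|P^0)\le\delta N$ satisfies*

$$\frac1N\sum_{k=m}^NE_QA_k\le\nu(e)+\varepsilon .$$

*Proof.* We use twice the entropy inequality $E_QX\le D+\log E^0e^X$. Fix $l$ and put

$$a=C\lambda^l,\qquad n=m+l,\qquad U_k=E^0[U(y_k)\mid\mathcal G_k].$$

By the Markov property and (7), for $k\ge n$,

$$\bar A_k:=E^0[A_k\mid\mathcal G_{k-n}]\le\nu(e)+\min(aU_{k-n},1). \tag{10}$$

The sum $\Sigma=\sum_{k=n}^N(A_k-\bar A_k)$ splits into $n$ martingales according to the residue of $k$ modulo $n$. The inequalities of Hölder and Hoeffding give $\log E^0e^{s\Sigma}\le ns^2N/8$. Taking $s=a/n$, we find

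$$E_Q\Sigma\le nD/a+aN/8. \tag{11}$$

Next put $\varrho_k=(1+aU_k)/(1+a\lambda U_k+aC)$. By (7), $(1+aU_k)\prod_{j<k}\varrho_j$ is a $P^0$-supermartingale, so $E^0\prod_{k<N}\varrho_k\le1+a$. Moreover

$$\log\varrho_k\ge1-\varrho_k^{-1}\ge\tfrac12(1-\lambda)\min(aU_k,1)-aC .$$

The entropy inequality now gives

$$E_Q\sum_{k<N}\min(aU_k,1)\le\frac{2(D+a+aCN)}{1-\lambda}. \tag{12}$$

Combine (10)–(12), choosing first $l$ large and then $\delta$ small. ∎

We need one stability result (van Handel 2009, Theorem 4.2). Consider a two-sided stationary hidden Markov model on Polish spaces. Suppose that the signal converges to equilibrium in total variation from almost every starting point, and that the observation kernel has a strictly positive density with respect to a fixed measure. Then, modulo null sets,

$$\bigcap_m\big(\mathcal F^{\rm obs}_{(-\infty,0]}\vee\mathcal F^{\rm sig}_{(-\infty,-m]}\big)=\mathcal F^{\rm obs}_{(-\infty,0]} .$$

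By (7) and Girsanov's formula, this applies to the unit-length path segments of the white model.

Let $\phi$ be bounded and continuous, and put $\Psi_m(z)=E_\nu[\phi(y_m)\mid\mathcal Z_m]$. Forward and reverse martingale convergence give

$$E_\nu\big|E_\nu[\phi(y_m)\mid y_0,\mathcal Z_m]-\Psi_m\big|\to0. \tag{13}$$

Consequently the steady-state error of the white model has two descriptions:

$$J_H(\phi):=\lim_mE_\nu\operatorname{Var}(\phi(y_m)\mid\mathcal Z_m)=\sup_mE_\nu\operatorname{Var}(\phi(y_m)\mid y_0,\mathcal Z_m). \tag{14}$$

**Lemma 3.** *Suppose that $d_\tau(H)\to0$ along a sequence $\tau\to0$. Then, along that sequence and for bounded continuous $\phi$,*

$$\limsup_{T\to\infty}\Big|\frac1T\int_0^TE\big(\phi(y^\tau_t)-\pi_t(\phi)\big)^2dt-J_H(\phi)\Big|\longrightarrow0 .$$

*Proof.* Assume $0\le\phi\le1$. Let $z^{[t]}$ be the increment path of $z$ on $[t-m,t]$, and put

$$e_m(y)=E_y\big|E_y[\phi(y_m)\mid\mathcal Z_m]-\Psi_m\big|.$$

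In the white model, $\pi_t(\phi)$ is the conditional expectation given $\mathcal Z_t$ of $E^0[\phi(y_t)\mid\mathcal F_{t-m}\vee\mathcal Z_t]$. The latter is the filter restarted from $y_{t-m}$. Jensen's inequality gives, for $s\le t-m$,

$$E^0\big[|\pi_t(\phi)-\Psi_m(z^{[t]})|\ \big|\ \mathcal Z_s\big]\le E^0[e_m(y_{t-m})\mid\mathcal Z_s].$$

Apply Lemma 2 with lag $m+1$, with $Q$ the actual observation law, and with

$$A_k=\int_{k-1}^k|\pi_t(\phi)-\Psi_m(z^{[t]})|\,dt,\qquad e=\int_0^1P_se_m\,ds .$$

It shows that on the actual data

$$\limsup_\tau\ \limsup_T\frac1T\int_m^TE|\pi_t(\phi)-\Psi_m(z^{[t]})|\,dt\le\nu(e_m).$$

By Lemma 1(i), $E(\phi(y^\tau_t)-\Psi_m(z^{[t]}))^2$ tends to $E_\nu\operatorname{Var}(\phi(y_m)\mid\mathcal Z_m)$ as $\tau\to0$ and $t\to\infty$. Let $m\to\infty$ and use (13), which says that $\nu(e_m)\to0$. ∎

### 2.3 Proof of Theorem 1

**(a) implies (b).** Let $H$ satisfy (A2), and take $m,n,\Theta$ from Lemma 1(ii). The increments of $W^\tau$ on the grid are $n^{-1/2}Y_k$, with $L=1/(n\tau)$. For integer $T$, couple the first $nT$ of them optimally with Brownian increments, and extend the coupling to the paths. Each cell belongs to the list $\Delta_t$ for a time $m$. Hence (8) gives, for $\tau\le\tau_0$,

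$$2r\,d_\tau(H)\le6\varepsilon+3m\operatorname{Lip}(\Theta)^2\,w\big(1/(n\tau)\big).$$

Thus $d_\tau(H)\to0$ for every such $H$. By (9), this proves (b) for $\phi=h$.

Now let $\phi$ be bounded and continuous. By Lemma 3, the long-run error of $\pi_t(\phi)$ tends to $J_h(\phi)$. It remains to show that no estimator does better.

Give the observer a second sensor, so that the full sensor is $H_\beta=(h,\beta\phi)$ with $\beta>0$. This can only lower the optimal error. Since $d_\tau(H_\beta)\to0$, the second component of (8) shows that the optimal and Kushner estimates of $\phi$ agree asymptotically in the enlarged problem. Lemma 3 for $H_\beta$ then yields, for the original problem,

$$\liminf_{\tau\to0}\ \liminf_{T\to\infty}\frac1T\int_0^TE(\phi(x_t)-\hat\phi_t)^2dt\ge J_{H_\beta}(\phi).$$

Fix $m$. As $\beta\to0$, the joint law of the signal and both observations on $[0,m]$ converges in total variation to the law in which the second observation is pure noise. The least mean square error for a bounded variable is continuous under such convergence. By (14),

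$$\liminf_{\beta\to0}J_{H_\beta}(\phi)\ge E_\nu\operatorname{Var}(\phi(y_m)\mid y_0,\mathcal Z_m),$$

where $\mathcal Z_m$ refers to the sensor $h$ alone. The supremum of the right side over $m$ is $J_h(\phi)$. This proves (b).

**(b) implies (c).** Take $f(x)=-x$, $g=1$ and $h=\arctan$.

**(c) implies (a).** Fix $0<\varepsilon<1$. In the stationary white model, $B_1=y_1-y_0-\int_0^1F(y_s)\,ds$. Since $h$ is continuous and injective, $B_1$ is a Borel function of the path $(\int_0^th(y_s)\,ds)_{t\le1}$. Approximate this function in probability by a bounded continuous $\Gamma:C[0,1]\to\mathbb R$. Then fix $r=r_j$ so small that

$$\nu(e)\le\varepsilon,\qquad e(y):=E_y\big[|B_1-\Gamma(z)|\wedge1\big].$$

Let $\Gamma_k$ denote $\Gamma$ applied to the increment path of $z$ on $[k-1,k]$. With $L=1/\tau$ we have $Y_k=W^\tau_k-W^\tau_{k-1}$. By Lemma 1(i), for small $\tau$ and large $N$,

$$\frac1N\sum_{k\le N}E\big[|Y_k-\Gamma_k|\wedge1\big]\le2\varepsilon. \tag{15}$$

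Define $Q$ on $\mathcal F_N$ by reweighting the white model with the likelihood ratio of the two observation laws. Under $Q$ the process $z$ has its actual law, and $D(Q\|P^0)=D_N$. By (c) and (9), $\limsup_ND_N/N\to0$ as $\tau\to0$. Put $Y'_k=B_k-B_{k-1}$. Lemma 2, with $\mathcal G=\mathcal F$ and $m=1$, gives

$$\frac1N\sum_{k\le N}E_Q\big[|Y_k'-\Gamma_k|\wedge1\big]\le2\varepsilon \tag{16}$$

for small $\tau$ and large $N$.

The law of $(Y'_1,\dots,Y'_N)$ under $Q$ has relative entropy at most $D_N$ with respect to $\gamma_N$. Talagrand's (1996) inequality states that

$$\mathsf W_2^2(\mu,\gamma_N)\le2D(\mu\|\gamma_N). \tag{17}$$

It couples $Y'$ with a standard Gaussian vector $G$ at quadratic cost at most $2D_N$.

Glue the actual model to $Q$ along $z$, and then glue on $G$ along $Y'$. By (15) and (16), the average of $E[|Y_k-G_k|\wedge1]$ is at most $4\varepsilon+(2D_N/N)^{1/2}\le5\varepsilon$. Every random variable $V$ satisfies

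$$EV^2\le E[|V|\wedge1]+\big(EV^4\;E[|V|\wedge1]\big)^{1/2}. \tag{18}$$

The fourth moments are bounded by (2). Hence $w(1/\tau)\le C\sqrt\varepsilon$ for all small $\tau$. ∎

## 3. Mixing noise and convergent kinetic series

For the equation $\dot x=\xi$, the long-time kinetic coefficient $k_n=\lim_t t^{-1}\kappa_n(\int_0^t\xi)$ satisfies $|k_n|\le c_n$. Condition (ii) of Theorem 2 says that the majorant $\sum c_n\zeta^n/n!$ of the kinetic series converges near zero. We now prove that theorem.

### 3.1 Strongly mixing noise

Couple each $Y_k$ optimally with a standard Gaussian variable, conditionally on $(Y_j)_{j<k}$ and using fresh auxiliary randomness. The resulting Gaussian variables are independent. Therefore

$$w(L)\le E\,\mathsf W_2^2\big(\mathrm{Law}(Y_1\mid Y_j,\ j\le0),\gamma_1\big).$$

Deleting the interval $[0,\sqrt L]$ from the integral $Y_1$ changes it by $o(1)$ in mean square. By strong mixing and (2), for every bounded Lipschitz $u$,

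$$E\big|E[u(Y_1)\mid Y_j,\ j\le0]-\gamma_1(u)\big|\to0 .$$

The conditional law thus converges weakly to $\gamma_1$ in probability. Inequality (18) gives $w(L)\to0$.

### 3.2 Convergent kinetic series

Here no mixing is available. We bound the probability of a small cube from above, which suffices to control relative entropy. Constants do not depend on $N$ or $L$. Write $Y=(Y_1,\dots,Y_N)$ and $\theta=\theta(L)$, and note that $\theta\to0$.

We have $|\operatorname{Var}Y_k-1|\le\theta$ and $\sum_{l\ne k}|\operatorname{Cov}(Y_k,Y_l)|\le\theta$. Let $\zeta\in\mathbb C^N$ satisfy $\max|\zeta_k|\le\sqrt L/(2A)$. By (1), the $n$-th cumulant of $\zeta\cdot Y$ has modulus at most $n!A^nL^{1-n/2}\sum|\zeta_k|^n$ for $n\ge3$.

The cumulant series of $s\,\zeta\cdot Y$ therefore converges for $|s|<2$, and so does its exponential, the moment series. For real $\zeta$ this gives exponential moments. It follows that $Ee^{\zeta\cdot Y}=e^{K(\zeta)}$, where

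$$\Big|K(\zeta)-\tfrac12\sum\zeta_k^2\Big|\le\sum_k\big(\theta|\zeta_k|^2+2A^3L^{-1/2}|\zeta_k|^3\big). \tag{19}$$

Put $b=c_0\sqrt L$, where $c_0>0$ satisfies $4Ac_0\le1$ and $64A^3c_0\le1$. Put $\delta=(2\pi/b)^{1/2}$, which is of order $L^{-1/4}$. Take $L$ so large that $\theta\le1/8$ and $\delta\le1$.

Selberg's majorant (Vaaler 1985) is a continuous function $\chi\ge\mathbf 1_{[-1/2,1/2]}$ with $\int\chi=1+\delta$ and angular frequencies in $[-2\pi/\delta,2\pi/\delta]$. Thus

$$\chi(s/\delta)=\frac1{2\pi}\int_{-b}^bq(u)e^{ius}\,du,\qquad|q|\le\delta(1+\delta).$$

For $v\in\delta\mathbb Z^N$, let $p(v)$ be the probability that $Y$ lies in the half-open cube of side $\delta$ centred at $v$. Let $a_k$ be $v_k$ truncated to $[-b,b]$. Then

$$\begin{aligned}p(v)&\le e^{\delta\sum|a_k|/2}\,E\Big[e^{a\cdot(Y-v)}\prod_k\chi\Big(\frac{Y_k-v_k}\delta\Big)\Big]\\&\le e^{\delta\sum|a_k|/2-a\cdot v}\Big(\frac{\delta(1+\delta)}{2\pi}\Big)^N\int_{[-b,b]^N}e^{\operatorname{Re}K(a+iu)}\,du .\end{aligned}$$

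Put $\epsilon(u)=\theta u^2+8A^3L^{-1/2}|u|^3$. By (19),

$$\operatorname{Re}K(a+iu)\le\sum_k\big(\tfrac12a_k^2-\tfrac12u_k^2+\epsilon(a_k)+\epsilon(u_k)\big),$$

so the bound factorizes. On $[-b,b]$ we have $\epsilon(u)\le u^2/4$. Since $e^\epsilon\le1+\epsilon e^\epsilon$,

$$\int_{-b}^be^{-u^2/2+\epsilon(u)}\,du\le\sqrt{2\pi}\,\big(1+C(\theta+L^{-1/2})\big).$$

Also $\frac12a_k^2-a_kv_k=-\frac12v_k^2+\frac12(v_k-a_k)^2$, and $(v_k-a_k)^2\le|v_k|^3/b$. Altogether,

$$\log\frac{p(v)}{\delta^N}\le-\frac N2\log2\pi-\frac{|v|^2}2+C(\delta+\theta)\sum_k(1+|v_k|^3). \tag{20}$$

Let $V$ be the centre of the cube containing $Y$, and let $\tilde Y$ be uniform on that cube. Its density on the cube centred at $v$ is $p(v)/\delta^N$, and $E|\tilde Y|^2=E|V|^2+N\delta^2/12$. The third moments of the $V_k$ are bounded by (2). Averaging (20) gives

$$D(\mathrm{Law}(\tilde Y)\|\gamma_N)\le CN(\delta+\theta).$$

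Apply (17) and use $|Y_k-\tilde Y_k|\le\delta$. This proves Theorem 2. ∎

## 4. A weakly coloured noise that cannot be treated as white

We now prove Theorem 3. Choose nondecreasing integers $\Lambda_n\ge1$, tending to infinity, with $32\cdot4^{\Lambda_n}\le\omega_n$ for large $n$.

For a random sequence $(X_k)_{k\in\mathbb Z}$, say that a finite set $S\subset\mathbb Z$ *splits* if there is an integer $a\in[\min S,\max S)$ such that $(X_k)_{k\in S,\,k\le a}$ and $(X_k)_{k\in S,\,k>a}$ are independent. Appendix A proves the following.

**Lemma 4.** *There is a stationary sequence $X_k\in\{-1,1\}$ of zero entropy rate, any $n_0$ terms of which are independent and symmetric, such that every set of $n$ integers with diameter greater than $n\Lambda_n$ splits.*

Let $\dots<T_0\le0<T_1<\dots$ be an independent Poisson process of rate one, and let $N_t$ be the index of its last point up to time $t$. Put

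$$\xi_t=\sum_kX_k\,\psi(t-T_k),\qquad\psi(t)=e^{-t}\mathbf 1_{t\ge0}. \tag{21}$$

This process is stationary and has all moments. Its moments of order at most $n_0$ are those obtained with independent signs. With independent signs, (21) is a Markov process with covariance $\frac12e^{-|t|}$ and $c_n\le1$. This proves part (i).

### 4.1 The cumulants

For $t_1<\dots<t_n$ and positive integers $a_1,\dots,a_n$, put

$$\mathsf m(t,a)=E\prod_jX_{j+N_{t_j}}^{a_j},$$

and extend $\mathsf m$ symmetrically in the pairs $(t_j,a_j)$. Define $\mathsf c$ by writing $\mathsf m$ as the sum, over all partitions, of products of $\mathsf c$. Define $\mathsf b$ in the same way, using only partitions into runs of consecutive times. The $\mathsf b$ are Boolean cumulants, the centred moments of Saulis and Statulevičius (1991).

Mecke's formula for the Poisson process gives

$$E\prod_{i=1}^n\xi_{s_i}=\sum_{\{C_1,\dots,C_m\}}\int_{\mathbb R^m}\mathsf m\big(t,(|C_j|)_j\big)\prod_j\prod_{i\in C_j}\psi(s_i-t_j)\,dt, \tag{22}$$

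where the sum runs over partitions of $[n]=\{1,\dots,n\}$. By the moment–cumulant relation, the same formula with $\mathsf c$ in place of $\mathsf m$ gives $\kappa(\xi_{s_1},\dots,\xi_{s_n})$.

We first bound $\mathsf b$. The Boolean cumulant of random variables $V_1,\dots,V_n$ is $E[V_1\Pi V_2\Pi\cdots\Pi V_n]$. Here $\Pi$ is the orthogonal projection that subtracts the mean, acting on everything to its right. The cumulant has modulus at most one if all $|V_j|\le1$. For each $j$ it is the covariance of a function of $V_1,\dots,V_j$ with a function of $V_{j+1},\dots,V_n$, so it vanishes when these two groups are independent.

Disjoint runs of times involve independent Poisson increments, and $X$ is stationary. Hence $\mathsf b(t,a)$ is the average, over the Poisson process, of the Boolean cumulant of the variables $X^{a_j}_{j+N_{t_j}}$. By Lemma 4 and Markov's inequality,

$$|\mathsf b(t,a)|\le P(N_{t_n}-N_{t_1}\le n\Lambda_n)\le4^{n\Lambda_n}e^{-3(t_n-t_1)/4}. \tag{23}$$

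To pass to $\mathsf c$, fix $(t,a)$ and denote its subfamilies by their index sets. We claim that

$$\mathsf c([n])=\sum_{S\ni n}\mathsf b(S)\sum_\sigma(-1)^{|\sigma|}\prod_{C\in\sigma}\mathsf c(C), \tag{24}$$

where $\sigma$ runs over the partitions of $[n]\setminus S$ all of whose blocks satisfy $\max C>\min S$.

Take commuting symbols with $u_j^2=0$. Put $u_S=\prod_{j\in S}u_j$ and $Z_k=\sum_{S\subset[k]}\mathsf m(S)u_S$. The definitions say that

$$\log Z_k=\sum_{\emptyset\ne C\subset[k]}\mathsf c(C)u_C,\qquad Z_n-Z_{n-1}=\sum_{S\ni n}\mathsf b(S)u_SZ_{\min S-1}.$$

Since $(Z_n-Z_{n-1})^2=0$, we have $\log Z_n-\log Z_{n-1}=(Z_n-Z_{n-1})/Z_{n-1}$. Write $Z_{\min S-1}/Z_{n-1}$ as the exponential of the difference of logarithms. The coefficient of $u_{[n]}$ is then (24).

Let $q_m$ be the integral of $\max_a|\mathsf c(t,a)|$ over $t_1<\dots<t_m=0$. Only the parities of the $a_j$ matter in this maximum. Fix $n$ and put

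$$\rho=4^{-\Lambda_n-2},\qquad Q_j=\sum_{m\le j}q_m\rho^m,\qquad Q_0=0.$$

Take absolute values in (24) and integrate. Summing over $(S,\sigma)$ amounts to integrating separately over the times of $S$ and over an unordered collection of blocks. The last time of each block lies in the interval spanned by $S$. If that interval has length $\ell$, collections of $k$ blocks contribute at most $(\ell Q_{j-1})^k/k!$. Thus (23) gives, for $j\le n$,

$$Q_j\le\sum_{m\le j}\rho^m4^{m\Lambda_n}\int_{t_1<\dots<t_m=0}e^{-(3/4-Q_{j-1})|t_1|}\,dt .$$

If $Q_{j-1}\le1/2$, the integral is at most $4^{m-1}$, so $Q_j\le\sum_m4^{-m-1}<1/2$. By induction $Q_n\le1/2$, and hence $q_m\le\rho^{-n}$ for all $m\le n$.

Since $\int\psi=1$, a partition with $m$ blocks in (22) contributes at most $m!\,q_m$ to $c_n$. The number of ordered partitions of $[n]$ is at most $n!\,2^{n-1}$. Therefore

$$c_n\le n!\,(2/\rho)^n=n!\,(32\cdot4^{\Lambda_n})^n .$$

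This shows that $\xi$ is weakly coloured and proves part (ii).

### 4.2 The optimal filter

We describe the signal approximately by a discrete random variable of small entropy. Integration of (21) gives

$$W^\tau_t=\sqrt\tau\Big(\sum_{k=1}^{N_{t/\tau}}X_k+\xi_0-\xi_{t/\tau}\Big).$$

Put $\ell=\tau^{-1/2}$ and let $T$ be a multiple of $\ell$. Let $V$ consist of the counts $N_{j\ell/\tau}$ for $j\ell\le T$, together with the signs $X_k$ for $1\le k\le N_{T/\tau}+\lceil\ell/\tau\rceil$.

Each increment of the counts has entropy at most $1+\log(1+\ell/\tau)$. The signs have zero entropy rate and are independent of the counts. So the Shannon entropy of $V$ satisfies

$$\limsup_{T\to\infty}\frac{\mathrm{Ent}(V)}T\le C\sqrt\tau\,\log(2/\tau). \tag{25}$$

For $j\ell\le t<(j+1)\ell$, predict the count by $\tilde N_t=N_{j\ell/\tau}+\lfloor(t-j\ell)/\tau\rfloor$, and put $\tilde W_t=\sqrt\tau\sum_{k=1}^{\tilde N_t}X_k$. This process is a function of $V$. The signs are pairwise independent, so

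$$E|W^\tau_t-\tilde W_t|^2\le2\tau E|N_{t/\tau}-\tilde N_t|+C\tau\le C\tau^{1/4}.$$

Take $\Theta$ from Lemma 1(ii) with $H=h$. For $t\ge m$, let $\tilde h_t$ be $\Theta$ applied to the increments of $\tilde W$, and put $\tilde h_t=0$ earlier. For $t\ge m$ and small $\tau$,

$$E|h(x_t)-\tilde h_t|^2\le2\varepsilon+C_\varepsilon\tau^{1/4}.$$

Duncan's (1970) theorem states that the integrated optimal causal error of $h(x_t)$ equals $2r$ times the mutual information $I(x;z)$ on $[0,T]$. Applying it both unconditionally and conditionally on $V$, we get

$$\int_0^TE(h(x_t)-\hat h_t)^2dt\le2r\big(\mathrm{Ent}(V)+I(x;z\mid V)\big)\le2r\,\mathrm{Ent}(V)+\int_0^TE|h(x_t)-\tilde h_t|^2dt .$$

Divide by $T$, and let $T\to\infty$, $\tau\to0$ and $\varepsilon\to0$ in turn. By (25), $\mathcal M_\tau(h)\to0$.

Finally, let $h$ be bounded and non-constant. Given $y_0$ and $\mathcal Z_1$, the law of $y_1$ in the white model has full support, so $J_h(h)>0$ by (14). Suppose that $\mathcal E_\tau(h)\to0$ along a sequence $\tau\to0$. By (9) and Lemma 3, the long-run error of the Kushner filter tends to $J_h(h)$. But that error is at most $\mathcal M_\tau(h)+\mathcal E_\tau(h)$, which tends to zero. This contradiction completes the proof of Theorem 3. ∎

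## 5. A scalar non-Markovian Duffing system

Consider the overdamped Duffing system of Nagarsheth *et al.* (2019), with the cubic force taken to be restoring:

$$\dot x_t=\alpha x_t-\beta x_t^3+\sigma x_t\,\tau^{-1/2}\xi_{t/\tau},\qquad dz_t=x_t\,dt+\sqrt r\,d\eta_t. \tag{26}$$

Here $\alpha,\beta,\sigma,x_0>0$ and $I=(0,\infty)$. We have $y=\sigma^{-1}\log(x/x_0)$ and $F=(\alpha-\beta x^2)/\sigma$, so (A1) holds. The solution satisfies

$$x_t^{-2}=x_0^{-2}e^{-2\alpha t-2\sigma W^\tau_t}+2\beta\int_0^te^{-2\alpha(t-s)-2\sigma(W^\tau_t-W^\tau_s)}\,ds .$$

Let $0<u\le1$. By (2), with probability at least $1-Cu^2$ the path $W^\tau$ oscillates by at most one on $[\max(t-u,0),t]$. On that event $x_t^{-2}\ge u/C$. Hence $P(x_t^2>C/u)\le Cu^2$, which gives (A2).

The sensor is injective, so Theorem 1 applies in both directions. The Kushner estimate of the state in (26) is asymptotically optimal for every $r>0$ exactly when $w(L)\to0$. This covers every Gaussian weakly coloured noise, including the Ornstein–Uhlenbeck process. For the noise (21), which has the same covariance as that process, the optimal error tends to zero for every $r$. For all sufficiently small $r$, the Kushner estimate is then not asymptotically optimal.

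The loss is explicit for the linear system $f(x)=-x$, $g=1$, $h(x)=x$, which satisfies (A2) by (2). The Kushner filter is now the Kalman–Bucy filter, whose error depends on $\xi$ only through its covariance. Under the noise (21), its long-run error tends to $\sqrt{r^2+r}-r$, while the optimal error tends to zero.

None of this is visible on a fixed horizon. For fixed $T$, (2), (A2) and Skorokhod's coupling make the right side of (8) tend to zero for every weakly coloured noise.

## 6. Conclusion

For scalar dissipative systems, long-run optimality of the white-noise filter is a property of the driving noise alone. It is equivalent to a central limit theorem in the quadratic Ornstein distance, and a single system with an injective sensor suffices to test it. The vanishing of each higher kinetic term does not ensure this property. Convergence of the series of cumulant integrals does, and the corresponding bound $n!A^n$ cannot be weakened to $n!\,\omega_n^n$ for any $\omega_n\to\infty$.

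The results concern the leading order in $\tau$. They give no rate for the excess error and do not examine the corrections of order $\tau$ retained by Nagarsheth *et al.* (2019). The proof of Lemma 1 uses the order of the real line, so a vector version would need another synchronization argument.

**Appendix A:** *Proof of Lemma 4*

We use the classical link between linear codes and limited independence (MacWilliams and Sloane 1977). Other stationary constructions with limited independence are given by Flaminio (1993) and Bradley and Pruss (2009).

Call a sequence of signs a *block factor* if $X_k=G(\zeta_{k-M+1},\dots,\zeta_k)$, where the $\zeta_k$ are independent and uniform on a field $\mathbb F_q$ with $q$ a power of two.

**Claim.** *For a block factor $X$ and $p>0$ there is a constant $\Lambda$ with the following property. For every $n'$ there is a block factor $X'$ with entropy rate at most $p$ and the same $n'$-point marginals as $X$, for which every $n$-point set of diameter greater than $n\Lambda$ splits, for all $n$.*

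The essential point is that $\Lambda$ does not depend on $n'$.

*Proof of the claim.* Choose a power of two $K$ with $e^{-K}\log q\le p/3$. Let $N$ be a large power of two, and put $s=\lfloor pN/(3K\log q)\rfloor$. There is $\delta>0$, independent of $N$, such that for large $N$

$$\sum_{i\le\delta N}\binom Niq^i<q^s .$$

We can therefore choose $v_0,\dots,v_{N-1}\in\mathbb F_q^s$ one at a time, so that any at most $\delta N$ of them are linearly independent.

At each site $k$, independently, place a marker with probability $K/N$, a uniform seed $\sigma_k\in\mathbb F_q^s$ and a uniform spare symbol $\zeta_k$. A marker at $j$ opens a *segment* starting at $j$. The segment ends just before the next marker or after $N$ sites, whichever comes first. Put

$$\zeta'_k=\begin{cases}\sigma_j\cdot v_{k-j}&\text{if $k$ is in the segment opened at $j$,}\\ \zeta_k&\text{if $k$ is in no segment,}\end{cases}\qquad X'_k=G(\zeta'_{k-M+1},\dots,\zeta'_k).$$

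Then $X'$ is a block factor. It is determined by the markers, the seeds at the markers and the spare symbols actually used. With $h_2$ denoting binary entropy, its entropy rate is therefore at most

$$h_2(K/N)+(K/N)\,s\log q+(1-K/N)^N\log q .$$

This is at most $p$ for large $N$.

Let $S$ have $n$ points and put $S^*=S-\{0,\dots,M-1\}$, so that $|S^*|\le nM$. Call a segment *heavy* if it contains more than $\delta N$ points of $S^*$. Given the markers, distinct segments are independent. The symbols $\zeta'_k$ with $k\in S^*$ outside the heavy segments are independent and uniform, and are independent of those inside them. If $nM\le\delta N$ there are no heavy segments. So the $n'$-point marginals of $X'$ and $X$ agree once $N$ is large.

Now suppose that $S$ has diameter greater than $n\Lambda$, where $\Lambda=M+3M/\delta$. At most $nM$ integers $a$ have a point of $S$ in $(a,a+M]$. At most $(2N+1)nM/(\delta N)\le3nM/\delta$ integers $a$ have more than $\delta N$ points of $S^*$ in $[a-N,a+N]$. Choose $a\in[\min S,\max S)$ of neither kind.

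The signs of $S$ on each side of $a$ depend only on the symbols $\zeta'$ on that side, and no heavy segment contains $a$ or $a+1$. Given the markers, the two groups of signs are therefore independent. The conditional law of the left group depends only on the heavy segments to the left, which are determined by the markers in $(-\infty,a]$. That of the right group depends only on the markers in $(a,\infty)$. These two families of markers are independent, so $S$ splits. ∎

To prove Lemma 4, let $X^0$ be a sequence of independent symmetric signs. Given $X^j$, apply the claim with $p=1/(j+1)$ and call its constant $\Lambda^{(j+1)}$. Choose $n_{j+1}>n_j$ so large that $\Lambda_{n_{j+1}}\ge\Lambda^{(j+1)}$ and, if $j\ge1$,

$$\mathrm{Ent}(X^j_1,\dots,X^j_{n_{j+1}})\le2n_{j+1}/j. \tag{27}$$

Let $X^{j+1}$ be the sequence given by the claim with $n'=n_{j+1}$.

The finite-dimensional laws stabilize and define a stationary sequence $X$, whose $n_{j+1}$-point marginals are those of $X^j$. By (27), its entropy rate is zero. Any $n_1>n_0$ of its terms are independent and symmetric, which also gives the splitting property for $n\le n_1$. If $n_j<n\le n_{j+1}$ with $j\ge1$, an $n$-point set has the same law under $X$ as under $X^j$, and $\Lambda^{(j)}\le\Lambda_n$. It therefore splits whenever its diameter exceeds $n\Lambda_n$. ∎

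**References**

Beeson, R., Namachchivaya, N. S. and Perkowski, N. (2022). Approximation of the filter equation for multiple timescale, correlated, nonlinear systems. *SIAM J. Math. Anal.* 54.

Berry, T. and Harlim, J. (2014). Linear theory for filtering nonlinear multiscale systems with model error. *Proc. R. Soc. A* 470.

Bhatt, A. G., Kallianpur, G. and Karandikar, R. L. (1999). Robustness of the nonlinear filter. *Stochastic Process. Appl.* 81, 247–254.

Bradley, R. C. and Pruss, A. R. (2009). A strictly stationary, N-tuplewise independent counterexample to the central limit theorem. *Stochastic Process. Appl.* 119.

Budhiraja, A. and Kushner, H. J. (1998). Robustness of nonlinear filters over the infinite time interval. *SIAM J. Control Optim.* 36.

Burton, R. and Denker, M. (1987). On the central limit theorem for dynamical systems. *Trans. Amer. Math. Soc.* 302.

Chueshov, I. and Scheutzow, M. (2004). On the structure of attractors and invariant measures for a class of monotone random systems. *Dyn. Syst.* 19.

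Deshpande, Y., Abbe, E. and Montanari, A. (2017). Asymptotic mutual information for the balanced binary stochastic block model. *Inf. Inference* 6.

Duncan, T. E. (1970). On the calculation of mutual information. *SIAM J. Appl. Math.* 19.

Flaminio, L. (1993). Mixing k-fold independent processes of zero entropy. *Proc. Amer. Math. Soc.* 118.

Furstenberg, H. (1967). Disjointness in ergodic theory, minimal sets, and a problem in Diophantine approximation. *Math. Systems Theory* 1.

Goggin, E. M. (1994). Convergence in distribution of conditional expectations. *Ann. Probab.* 22.

Gray, R. M., Neuhoff, D. L. and Shields, P. C. (1975). A generalization of Ornstein's $\bar d$ distance with applications to information theory. *Ann. Probab.* 3.

van Handel, R. (2009). The stability of conditional Markov processes and Markov chains in random environments. *Ann. Probab.* 37, 1876–1925.

Imkeller, P., Namachchivaya, N. S., Perkowski, N. and Yeong, H. C. (2013). Dimensional reduction in nonlinear filtering: a homogenization approach. *Ann. Appl. Probab.* 23, 2290–2326.

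Kleptsina, M. L., Liptser, R. Sh. and Serebrovski, A. P. (1997). Nonlinear filtering problem with contamination. *Ann. Appl. Probab.* 7, 917–934.

Kushner, H. J. and Runggaldier, W. J. (1987). Filtering and control for wide bandwidth noise driven systems. *IEEE Trans. Automat. Control* 32.

MacWilliams, F. J. and Sloane, N. J. A. (1977). *The Theory of Error-Correcting Codes*. North-Holland.

Meyn, S. P. and Tweedie, R. L. (1993). *Markov Chains and Stochastic Stability*. Springer.

Nagarsheth, S. H., Bhatt, D. S. and Sharma, S. N. (2019). Filtering theory for a weakly coloured noise process. arXiv:1910.05566.

Ornstein, D. S. (1974). *Ergodic Theory, Randomness, and Dynamical Systems*. Yale University Press.

Pinsker, M. S. and Prelov, V. V. (1997). On error-free filtering of some stationary processes. *Russian Math. Surveys* 52.

Polyanskiy, Y. and Wu, Y. (2016). Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Trans. Inform. Theory* 62.

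Saulis, L. and Statulevičius, V. A. (1991). *Limit Theorems for Large Deviations*. Kluwer.

Stratonovich, R. L. (1963). *Topics in the Theory of Random Noise*, Vol. I. Gordon and Breach.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6.

Vaaler, J. D. (1985). Some extremal functions in Fourier analysis. *Bull. Amer. Math. Soc.* 12.

Weissman, T. (2010). The relationship between causal and noncausal mismatched estimation in continuous-time AWGN channels. *IEEE Trans. Inform. Theory* 56.
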